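# Outer-synchronization of Diagonally Dominant Recurrent Time-varying Neural Networks by Logarithmically Many Centralized or Decentralized Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many data samples are needed, in the worst case, to outer-synchronize an asymmetric recurrent time-varying neural network with slope-restricted activations and bounded, uniformly column diagonally dominant coefficients. Under these hypotheses, the rule of Lu, Zheng and Chen takes a number of samples linear in the elapsed time $T$. We show that $(4/\sigma+o(1))\ln T$ samples per neuron suffice, where $\sigma$ is an explicit function of the dominance bounds. Replacing $4$ by $(1+\sqrt{1+\alpha})^2$ gives an error $o(t^{-\alpha})$. Over this class of networks, these constants cannot be lowered by any centralized rule, even one that knows the states, or by any decentralized rule that uses only the structure.

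A decentralized state-dependent rule can take fewer samples. For any decreasing envelope $\psi\to0$ whose decay rate is at most half the dominance margin, it keeps the error $O(\psi(t))$ with $O(\ln(1/\psi(T)))$ samples. For two or more neurons, this order is optimal among deterministic non-anticipating rules. Zeno behavior is excluded, and a numerical example is given.

## 1. Introduction

Recurrent neural networks of the type introduced by Hopfield (1984) are used in memory and optimization tasks, where the long-time behavior of the network is decisive. When the weights and inputs vary in time, there is usually no equilibrium. The natural substitute for stability is then outer-synchronization: any two trajectories of the same network approach each other.

For continuous-time networks, this property is well understood. Liu, Lu and Chen (2014) treated time-varying structures and delays. Davydov, Proskurnikov and Bullo (2021) computed optimal contraction rates in weighted $l_1$ and $l_\infty$ norms, and Gokhale et al. (2026) gave sharp Euclidean conditions.

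In a digital implementation, neurons exchange their states only at sampling instants, and every sample has a cost. Lu, Zheng and Chen (2016) proposed centralized and decentralized sampling rules, based either on the structure or on the states. Their main theorem gives outer-synchronization under weighted column diagonal dominance, with sampling intervals of bounded length. Cheng et al. (2019) carried these principles over to fractional-order networks. Davydov et al. (2024, Lemma 19) showed that a synchronous Euler step preserves weighted $l_1$ or $l_\infty$ contraction if its length is at most the reciprocal of the diagonal Lipschitz constant. Any such bound on the step forces linearly many samples.

Reducing the number of samples is also a central topic in sampled-data control. Decentralized event-triggered rules were studied by Mazo and Cao (2014) and by Tallapragada and Chopra (2014). Gleizer, Madnani and Mazo (2021) used early samples to nearly maximize the average inter-sample time of linear systems, over a finite set of interval lengths. It is also known that a destabilizing interval can be compensated by a stabilizing one; see, for example, arXiv:2511.01057. He et al. (2022) obtained polynomially decaying communication rates in distributed estimation. To our knowledge, neither a sublinear sample count nor a lower bound on the count was known for the present model.

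The purpose of this paper is to find the worst-case number of samples for all four sampling principles of Lu, Zheng and Chen, under the hypothesis of their main theorem.

- For centralized structure-dependent sampling, we give a necessary and sufficient condition on the sampling sequence for the whole class of networks, and reduce the count from linear to logarithmic (Theorem 1).
- For decentralized structure-dependent sampling, we give a local rule with a sharp threshold. It contains their centralized theorem and has a version with logarithmic count (Theorem 2).
- The leading constant of Theorem 1 is optimal among decentralized structure-dependent rules (Theorem 3) and among all centralized rules (Theorem 4).
- A decentralized state-dependent rule synchronizes with a count that grows arbitrarily slowly (Theorem 5). A lower bound of the same order holds for deterministic non-anticipating rules (Theorem 6).

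The constant $4$ comes from the online bidding problem. The doubling strategy for that problem and its optimality are folklore; see Chrobak et al. (2005, Lemmas 2 and 3). We show that the logarithms of long sampling intervals play the role of bids, and we adapt those arguments.

## 2. Preliminaries and problem formulation

In this section, we describe the model and fix the notation. We consider

$$
\dot u_i(t)=-\gamma_i(t)\hat u_i(t)+\sum_{j=1}^n a_{ij}(t)g_j\big(\hat u_j(t)\big)+I_i(t),\qquad i=1,\dots,n, \tag{1}
$$

where $\hat u_j(t)=u_j(t^j_k)$ on the sampling interval $[t^j_k,t^j_{k+1})$. The functions $\gamma_i>0$, $a_{ij}$ and $I_i$ are measurable and bounded, and

$$
0\le \frac{g_j(x)-g_j(y)}{x-y}\le G_j\qquad(x\ne y). \tag{2}
$$

Derivatives are understood almost everywhere.

Each sequence $0=t^j_0<t^j_1<\cdots$ either tends to infinity or is finite, in which case its last interval is unbounded. We write $N_j(T)$ for the number of sampling instants of neuron $j$ in $(0,T]$. Sampling is *centralized* if all neurons share one sequence $\{t_k\}$. We then write $N(T)$ for the count and $\tau_k=t_{k+1}-t_k$. The general case is *push-based decentralized* sampling.

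As in Lu, Zheng and Chen (2016), we compare two trajectories $u,v$ sampled at the same instants. By (2), their difference $w=u-v$ satisfies

$$
\dot w=B(t)\hat w,\qquad B(t)=-\Gamma(t)+A(t)\operatorname{diag}\big(\chi_j(t)\big), \tag{3}
$$

where $\Gamma=\operatorname{diag}(\gamma_j)$, $A=(a_{ij})$, and $\chi_j(t)\in[0,G_j]$ is the secant slope of $g_j$ between $\hat u_j(t)$ and $\hat v_j(t)$. If these two values coincide, we put $\chi_j(t)=0$.

**Definition 1.** Let $\alpha\ge0$. The system (1) reaches *outer-synchronization of order $\alpha$* if $t^\alpha\|w(t)\|\to0$ for any two initial values. Order $0$ is ordinary outer-synchronization. We put
$$C_\alpha=\big(1+\sqrt{1+\alpha}\big)^2 .$$

**Definition 2.** For weights $\xi_i>0$, let $\|x\|_1=\sum_i\xi_i|x_i|$ and

$$
\mu_j(t)=\gamma_j-G_ja_{jj}^+-G_j\sum_{i\ne j}\frac{\xi_i}{\xi_j}|a_{ij}|,\qquad
\lambda_j(t)=\gamma_j-G_ja_{jj}^-+G_j\sum_{i\ne j}\frac{\xi_i}{\xi_j}|a_{ij}|,
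$$

where $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$.

Throughout, $0<\epsilon<L$ are constants, and

$$
h=\frac2{L+\epsilon},\qquad \theta=\frac{L-\epsilon}{L+\epsilon},\qquad \sigma=\ln\frac1\theta,\qquad \kappa=\frac L\epsilon .
$$

Thus $\epsilon=(1-\theta)/h$ and $L=(1+\theta)/h$. We use two hypotheses.

**(H1)** $\mu_j(t)\ge\epsilon$ and $\lambda_j(t)\le L$ for all $j$ and $t$.

**(H)** In the operator norm induced by some norm $\|\cdot\|$ on $\mathbb R^n$, every matrix $B(t)$ of the form (3) satisfies $\|\mathrm{Id}+hB(t)\|\le\theta$.

Since the coefficients are bounded, a suitable $L$ always exists. So (H1) is exactly the hypothesis on the network in Theorem 1 of Lu, Zheng and Chen (2016).

Put $d_j=-B_{jj}$ and $c_j=\sum_{i\ne j}\xi_i|B_{ij}|/\xi_j$. Under (H1),

$$
\epsilon\le\mu_j\le d_j-c_j,\qquad d_j+c_j\le\lambda_j\le L. \tag{4}
$$

In particular, $d_j>0$, $c_j\le(L-\epsilon)/2$ and $\|B\|_1\le L$. Moreover,
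$$|1-hd_j|+hc_j\le\max\{1-h\epsilon,\;hL-1\}=\theta,$$
so (H1) implies (H).

**Remark 1.** Hypothesis (H) also covers the other usual norms. The same computation on rows shows that uniform row dominance implies (H) in a weighted $l_\infty$ norm. In a weighted $l_2$ norm, suppose that $\langle Bx,x\rangle\le-\epsilon_2\|x\|^2$ and $\|B\|\le\Lambda$, with $0<\epsilon_2<\Lambda$. Expanding $\|x+hBx\|^2$ gives (H) with $h=\epsilon_2/\Lambda^2$ and $\theta^2=1-\epsilon_2^2/\Lambda^2$.

## 3. Structure-dependent data-sampling principle

In this section, the sampling instants may depend on $\gamma_i(\cdot)$, $a_{ij}(\cdot)$ and $G_j$. They do not depend on the states, the inputs or the particular activations satisfying (2).

### 3.1. Structure-dependent centralized data-sampling

The error shrinks geometrically over successive steps of length $h$, whereas it grows at most linearly during one long step. The following theorem exploits this difference. Denote

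$$
\rho(\tau)=\max\{1-\epsilon\tau,\;L\tau-1\}=\Big|1-\frac\tau h\Big|+\theta\frac\tau h,\qquad \Pi_k=\prod_{l<k}\rho(\tau_l).
$$

**Theorem 1.** *Suppose that (H) holds, and let $\alpha\ge0$.*

*(1) Let $t_k\to\infty$ be a centralized sequence. If $t_k^\alpha\Pi_k\to0$, then the system (1) reaches outer-synchronization of order $\alpha$. Otherwise, some network satisfying (H1) with the same $\epsilon,L$ fails to reach it.*

*(2) Put $r=1+1/\sqrt{1+\alpha}$, $y_0=0$, and, for $m\ge1$,*
$$
y_m=r^m,\qquad b_m=\Big\lceil\frac{y_m+\alpha(y_m-y_{m-1})+2}{\sigma}\Big\rceil .
$$
*For $m=1,2,\dots$, take $b_m$ steps of length $h$, followed by one step of length $he^{y_m}$. Then the system (1) reaches outer-synchronization of order $\alpha$, and*
$$
N(T)\le\frac{C_\alpha}{\sigma}\ln T+O(\ln\ln T). \tag{5}
$$

**Proof.** (1) For $t=t_k+\tau\in[t_k,t_{k+1}]$, equation (3) gives

$$
w(t)=\Big(1-\frac\tau h\Big)w(t_k)+\frac1h\int_{t_k}^t\big(\mathrm{Id}+hB(s)\big)w(t_k)\,ds .
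$$

Hence $\|w(t)\|\le\rho(\tau)\|w(t_k)\|$. The function $\rho$ is convex, with $\rho(0)=1$ and minimum $\rho(h)=\theta$. Therefore $\rho(\tau)\le\max\{1,\rho(\tau_k)\}\le\rho(\tau_k)/\theta$, and

$$
\|w(t)\|\le\theta^{-1}\Pi_{k+1}\|w(0)\|\qquad(t_k\le t\le t_{k+1}). \tag{6}
$$

This proves sufficiency.

For the converse, take one neuron with $a_{11}=0$. On $[t_k,t_{k+1})$, let $\gamma_1=\epsilon$ if $\tau_k\le h$, and $\gamma_1=L$ otherwise. Then $|w(t_k)|=\Pi_k|w(0)|$.

(2) Let $T_m$ be the end of the $m$th long step. Since $\rho(he^{y_m})\le2e^{y_m}$, the $m$th cycle multiplies the product by at most

$$
2e^{y_m}\theta^{b_m}\le e^{-\alpha(y_m-y_{m-1})-1}.
$$

Consequently, $\Pi_k\le e^{-\alpha y_m-m}$ for every sampling instant $t_k\in[T_m,T_{m+1})$. Such an instant satisfies
$$t_k\le T_m+hb_{m+1}=O(e^{y_m}),$$
because $b_l=O(y_l)$ and $y_{l+1}-y_l\to\infty$. Thus $t_k^\alpha\Pi_k=O(e^{-m})$, and part (1) applies.

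For $T\in[T_m,T_{m+1})$, we have

$$
N(T)\le\sum_{l=1}^{m+1}(b_l+1)\le\frac1\sigma\Big(\sum_{l=1}^{m+1}y_l+\alpha y_{m+1}\Big)+O(m)
\le\Big(\frac{r^2}{r-1}+\alpha r\Big)\frac{y_m}\sigma+O(m).
$$

The last bracket equals $2+\alpha+(1+\alpha)(r-1)+1/(r-1)=C_\alpha$. Finally, $T\ge he^{y_m}$ gives $y_m\le\ln(T/h)$ and $m=O(\ln\ln T)$. This proves (5). ∎

If exponential convergence is required, the same idea gives the following result.

**Proposition 1.** *Suppose that (H) holds, and let $0<\beta<\sigma/h$. There is a centralized sequence, depending only on $\epsilon,L,\beta$, such that*
$$\|w(t)\|\le\theta^{-1}e^{-\beta t}\|w(0)\|\qquad\text{and}\qquad N(T)/T\to\beta/\sigma .$$

**Proof.** In cycle $m$, take $b_m=\lceil(\beta hm+\ln(2m))/(\sigma-\beta h)\rceil$ steps of length $h$, followed by one step of length $mh$. We have $\theta\le e^{-\beta h}$ and
$$\theta^{b_m}\rho(mh)\le2m\theta^{b_m}\le e^{-\beta h(b_m+m)}.$$
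Hence $\Pi_k\le e^{-\beta t_k}$ for all $k$, and (6) gives the error bound.

The number of samples per unit time in cycle $m$ is $(b_m+1)/(h(b_m+m))$, which tends to $\beta/\sigma$. That cycle has length $O(m)$ and starts at a time of order $m^2$. The limit follows. ∎

The optimality of (5) rests on the next inequality. The last paragraph of its proof adapts the lower bound for online bidding.

**Proposition 2.** *Let $0<\vartheta<1$, $\alpha\ge0$, $t_k\to\infty$ and $f_k\ge\max\{\vartheta,\epsilon\tau_k-1\}$. If $t_k^\alpha\prod_{l<k}f_l$ is bounded, then*
$$
\limsup_{T\to\infty}\frac{N(T)}{\ln T}\ge\frac{C_\alpha}{\ln(1/\vartheta)} .
$$

**Proof.** Suppose that $N(T)\le c\ln T$ for all large $T$. We show that $c\ln(1/\vartheta)\ge C_\alpha$.

Fix $0<\zeta<1/2$, and call step $k$ *long* if $\tau_k\ge t_{k+1}^{1-\zeta}$. The other steps contained in $[0,T]$ have total length at most $N(T)T^{1-\zeta}=o(T)$. Hence there are infinitely many long steps. List them in order as $[p_m,q_m]$, and put $y_m=\ln q_m$. After omitting finitely many from the list, we have $y_m>0$, and the factor of the $m$th listed step is at least
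$$\epsilon q_m^{1-\zeta}-1\ge e^{(1-2\zeta)y_m}.$$
No long step lies between $q_m$ and $p_{m+1}$. Thus $p_{m+1}-q_m=o(p_{m+1})$, that is, $\ln p_{m+1}=y_m+o(1)$.

Let $Y_m=y_1+\dots+y_m$. Up to time $q_{m+1}$ there are at most $N(p_{m+1})$ unlisted steps, each with factor at least $\vartheta$. Taking logarithms in the hypothesis at time $q_{m+1}$, we obtain

$$
(1-2\zeta)Y_{m+1}+\alpha y_{m+1}\le c\ln(1/\vartheta)\,y_m+O(1).
$$

Fix any $D>c\ln(1/\vartheta)/(1-2\zeta)$. Since $y_m\to\infty$, it follows that $Y_{m+1}+\alpha y_{m+1}\le Dy_m$ for all large $m$.

Put $x_m=Y_m/y_m$. The last inequality reads $x_m+(1+\alpha)y_{m+1}/y_m\le D$. Hence $1\le x_m\le D-1$ and

$$
x_{m+1}=1+x_m\frac{y_m}{y_{m+1}}\ge1+\frac{(1+\alpha)x_m}{D-x_m}.
$$

The right-hand side is continuous and increasing in $x_m$. So $x=\liminf x_m$ satisfies $x\ge1+(1+\alpha)x/(D-x)$. Therefore $x>1$ and

$$
D\ge x+\frac{(1+\alpha)x}{x-1}=2+\alpha+(x-1)+\frac{1+\alpha}{x-1}\ge C_\alpha .
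$$

Let $D$ decrease to $c\ln(1/\vartheta)/(1-2\zeta)$, and then let $\zeta\to0$. ∎

**Remark 2.** Outer-synchronization concerns the difference of two trajectories, in which the input cancels. During a long step, both trajectories may drift together under that input. We do not claim that they remain bounded or that they approximate the continuous-time network.

### 3.2. Structure-dependent push-based decentralized data-sampling

We now dispense with common sampling instants. Fix $0<\delta<2$. A sampling interval $J$ of neuron $j$ is called *regular* if

$$
\int_J\lambda_j(s)\,ds\le2-\delta. \tag{7}
$$

This condition does not involve the sampling instants of any other neuron.

**Theorem 2.** *Suppose that (H1) holds. There are constants $C,\beta_0>0$, depending only on $\epsilon,L,\delta$, with the following properties.*

*(1) If all sampling intervals are regular, then $\|w(t)\|_1\le Ce^{-\beta_0t}\|w(0)\|_1$. With $\delta=0$ in (7), outer-synchronization can fail.*

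*(2) Let $\alpha,\Delta\ge0$, $Q\ge(3+2\alpha)/\beta_0$, $S_m=e^{2^m}$ and $W_m=[S_m,S_m+Q2^m]$. Suppose that, for all large $m$, every sampling interval meeting $W_m$ is regular. Suppose also that all but finitely many sampling instants lie within distance $\Delta$ of $\bigcup_mW_m$. Then the system (1) reaches outer-synchronization of order $\alpha$. If the interval lengths have a positive lower bound, then $N_j(T)=O(\ln T)$ for every $j$.*

**Proof.** Denote $X(t)=\sum_j\xi_j\max\{|w_j(t)|,|\hat w_j(t)|\}$. For $s\le t$, both $|w_j(t)|$ and $|\hat w_j(t)|$ are at most $\max\{|w_j(s)|,|\hat w_j(s)|\}+\int_s^t|\dot w_j|$. Therefore

$$
X(t)\le X(s)+L\int_s^t\|\hat w\|_1. \tag{8}
$$

By Gronwall's inequality, $X(t)\le e^{L(t-s)}X(s)$ under any sampling. If no neuron samples in $(s,t)$, then (8) gives $X(t)\le(1+L(t-s))X(s)$.

Now suppose that every sampling interval meeting $[S,S']$ is regular. By (4), such intervals have length at most $\bar\tau=2/\epsilon$. Let $t_j^+$ be the end of the interval of neuron $j$ that contains $t$. With $\eta=\epsilon\delta/2$, define on $[S,S']$

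$$
V(t)=\sum_j\xi_j\bigg\{\Big|w_j(t)-\hat w_j(t)\int_t^{t_j^+}d_j\Big|+|\hat w_j(t)|\int_t^{t_j^+}(c_j+\eta)\bigg\}.
$$

By (4), (7) and $\eta\bar\tau=\delta$, we have $0\le V\le3X$. Between sampling instants, the expression inside the first modulus has derivative $\sum_{l\ne j}B_{jl}\hat w_l$. Hence

$$
\dot V\le\sum_lc_l\xi_l|\hat w_l|-\sum_j(c_j+\eta)\xi_j|\hat w_j|=-\eta\|\hat w\|_1 .
$$

When neuron $j$ starts a new interval $J$, its term in $V$ has left limit $\xi_j|w_j|$. This value is multiplied by

$$
\Big|1-\int_Jd_j\Big|+\int_Jc_j+\eta|J|\le1-\min\{\epsilon|J|,\delta\}+\eta|J|\le1 .
$$

So $V$ has no upward jumps, and

$$
\int_S^{S'}\|\hat w\|_1\le\frac3\eta X(S). \tag{9}
$$

We turn (9) into exponential decay by the classical argument of Datko (1972). For $t\in[S,S']$,

$$
\max\{|w_j(t)|,|\hat w_j(t)|\}\le|\hat w_j(t)|+\mathbf 1_{\{t\le S+\bar\tau\}}|w_j(S)|+\int_{\max\{S,t-\bar\tau\}}^t|\dot w_j| .
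$$

Summing with the weights $\xi_j$, integrating and using (9), we get
$$\int_S^{S'}X\le D_1X(S),\qquad D_1=\bar\tau+3(1+L\bar\tau)/\eta .$$
Applying (8) and (9) on $[t,S']$ gives $X(S')\le D_2X(t)$, where $D_2=1+3L/\eta$. Thus $(S'-S)X(S')\le D_1D_2X(S)$.

These estimates hold on every subinterval of $[S,S']$. So $X$ shrinks by a factor of at least $e$ over each subinterval of length $eD_1D_2$. With $C=eD_2$ and $\beta_0=1/(eD_1D_2)$, we obtain

$$
X(t)\le Ce^{-\beta_0(t-S)}X(S)\qquad(S\le t\le S'). \tag{10}
$$

(1) Take $S=0$ in (10), and note that $X(0)=\|w(0)\|_1$. For $\delta=0$, one neuron with $\gamma_1=L$, $a_{11}=0$ and $\tau_k=2/L$ has $w(t_{k+1})=-w(t_k)$.

(2) Let $m$ be large and $t\in[S_m+Q2^m,S_{m+1}]$. We use (10) on $W_m$, the exponential growth bound on the two margins of length $\Delta$, and the linear growth bound between them. This gives

$$
X(t)\le Ce^{-\beta_0Q2^m}e^{2L\Delta}(1+LS_{m+1})X(S_m)\le C'e^{-2^m}S_{m+1}^{-\alpha}X(S_m),
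$$

with $C'$ independent of $m$. Hence $X(S_m)$ is bounded, and $t^\alpha X(t)\to0$ along these gaps, including their endpoints. By (10), the same limit holds along the windows.

Up to time $T$, all but finitely many samples lie in the $\Delta$-neighborhoods of the windows with $S_m\le T+\Delta$. There are $O(\ln\ln T)$ such neighborhoods, of total length $O(\ln T)$. This gives the count. ∎

**Remark 3.** Theorem 2(1) contains Theorem 1 of Lu, Zheng and Chen (2016). Their rule ends a common interval $J$ when $\min_j\int_J\mu_j=\epsilon_c$. Here $0<\epsilon_c<1$, $\mathcal M\epsilon_c\le\epsilon$, and $\mathcal M$ is an upper bound for all $\gamma_j-G_ja_{jj}^-$. Thus $|J|\le1/\mathcal M$. Since $\lambda_j+\mu_j\le2\mathcal M$, condition (7) holds with $\delta=\epsilon_c$. The bound on $|J|$ also shows that their rule takes at least $\lfloor\mathcal MT\rfloor$ samples, in contrast with (5).

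**Remark 4.** Part (2) tolerates clock offsets of size $\Delta_0$. Each neuron samples when its own clock reads $S_m-\Delta_0$. It then uses (7) with equality until it has sampled after the reading $S_m+Q2^m+\Delta_0$. The hypotheses hold with $\Delta=2\Delta_0+2/\epsilon$.

Neurons with a common clock can all follow the sequence of Theorem 1. We next show that no structure-dependent rule has a better leading constant.

**Theorem 3.** *Consider the structure $\gamma_j\equiv\epsilon$, $A\equiv-(L-\epsilon)\mathrm{Id}$, $G_j=1$, which satisfies (H1). Let $\alpha\ge0$, and fix sampling sequences such that, for some neuron $j$,*
$$\limsup_{T\to\infty}N_j(T)/\ln T<C_\alpha/\sigma .$$
*Then there are activations satisfying (2) and bounded piecewise constant inputs for which outer-synchronization of order $\alpha$ fails.*

**Proof.** The neurons are decoupled, so we drop the index $j$. The equation is $\dot u=-F(\hat u)+I$, where $F(x)=\epsilon x+(L-\epsilon)g(x)$ may be any function with secant slopes in $[\epsilon,L]$.

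If the sequence is finite, take $F$ linear, with a slope different from every $1/\tau_k$. A nonzero initial error is then nonzero at the last sample and diverges afterwards.

Otherwise, choose $\epsilon\le\epsilon'<L'\le L$, both different from every $1/\tau_k$. Take them so close to $\epsilon$ and $L$ that $\vartheta=(L'-\epsilon')/(L'+\epsilon')$ satisfies

$$
\limsup_{T\to\infty}\frac{N(T)}{\ln T}<\frac{C_\alpha}{\ln(1/\vartheta)}. \tag{11}
$$

Let $F(x)=\epsilon'x$ for $x\le0$ and $F(x)=L'x$ for $x\ge0$.

Call step $k$ *short* if $\tau_k\le\tau_*=(1-\vartheta)/L'$. For a step that is not short, choose $p_k\in\{\epsilon',L'\}$ to maximize $|1-p_k\tau_k|$. For a short step, let $p_k$ be the value chosen at the next step that is not short, or $\epsilon'$ if there is none. In both cases,
$$f_k:=|1-p_k\tau_k|\ge\max\{\vartheta,\epsilon\tau_k-1\}.$$

Put $v_k=-1$ if $p_k=\epsilon'$, and $v_k=1$ otherwise. Define
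$$I(t)=F(v_k)+(v_{k+1}-v_k)/\tau_k\qquad(t_k\le t<t_{k+1}).$$
The trajectory starting at $v_0$ satisfies $v(t_k)=v_k$. Since $v_{k+1}=v_k$ on short steps, we have $|I|\le L+2/\tau_*$.

The map from $w(t_k)$ to $w(t_{k+1})$ is $x\mapsto x-\tau_k\big(F(v_k+x)-F(v_k)\big)$. It consists of two affine pieces with nonzero slopes, so it is at most two-to-one. Hence only countably many values of $w(0)$ lead to $w(t_k)=0$ for some $k$. Choose any other value.

Suppose that $t^\alpha w(t)\to0$. Then $|w(t_k)|\le1$ for large $k$, so $u(t_k)$ and $v_k$ lie in the same closed half-line. Thus $|w(t_{k+1})|=f_k|w(t_k)|$ for large $k$. It follows that $t_k^\alpha\prod_{l<k}f_l$ is bounded, and Proposition 2 contradicts (11). ∎

## 4. State-dependent data-sampling principle

In this section, the sampling instants may depend on the states. As in Lu, Zheng and Chen (2016), neuron $i$ can monitor $w_i(t)$.

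### 4.1. State-dependent centralized data-sampling

For centralized sampling, knowledge of the states gives no gain in the worst case. This is already visible on linear time-invariant rings.

**Theorem 4.** *Let $p,n$ be integers with $0<p<n/4$. Put $\phi=2\pi p/n$, and suppose that $\vartheta=\cos\phi\le\theta$. The network*
$$
\dot u_j=h^{-1}\big(-\hat u_j+\vartheta\hat u_{j+1}\big),\qquad j\in\mathbb Z/n\mathbb Z, \tag{12}
$$
*satisfies (H1) with $\xi_j=1$. Suppose that $\sum_je^{-\mathrm ij\phi}w_j(0)\ne0$. Then the following statements hold for every centralized sequence, however it is chosen.*

*(1) If $\alpha\ge0$ and $t^\alpha\|w(t)\|_1$ is bounded, then $\limsup N(T)/\ln T\ge C_\alpha/\ln(1/\vartheta)$.*

*(2) If $\beta>0$ and $e^{\beta t}\|w(t)\|_1$ is bounded, then $\liminf N(T)/T\ge\beta/\ln(1/\vartheta)$.*

**Proof.** We have $\mu_j=(1-\vartheta)/h\ge\epsilon$ and $\lambda_j=(1+\vartheta)/h\le L$. The function $z=\sum_je^{-\mathrm ij\phi}w_j$ satisfies $|z|\le\|w\|_1$ and

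$$
z(t_k+sh)=\big(1-s+s\vartheta e^{\mathrm i\phi}\big)z(t_k)\qquad(0\le sh\le\tau_k).
$$

Since $\cos\phi=\vartheta$,

$$
\big|1-s+s\vartheta e^{\mathrm i\phi}\big|^2=\vartheta^2+(1-\vartheta^2)(1-s)^2\ge\vartheta^2 .
$$

By the triangle inequality, the same modulus is at least $s(1-\vartheta)-1\ge\epsilon sh-1$.

It follows that $z$ is unbounded if the sequence is finite. For an infinite sequence, Proposition 2 with $f_k=|z(t_{k+1})/z(t_k)|$ gives (1). The bound $|z(T)|\ge\vartheta^{N(T)+1}|z(0)|$ gives (2). ∎

**Remark 5.** As $p$ and $n$ vary, the admissible values of $\vartheta$ are dense in $(0,\theta]$. Hence the constants $C_\alpha/\sigma$ in Theorem 1 and $\beta/\sigma$ in Proposition 1 are optimal over the class (H1). With a constant below $4/\sigma$, a centralized rule cannot even keep the error bounded throughout this class.

### 4.2. State-dependent push-based decentralized data-sampling

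A neuron acting alone can sample at an instant when its own error is zero. Its held error then contributes nothing to (3), however long it is held. This removes the logarithmic lower bound.

**Theorem 5.** *Suppose that (H1) holds. Let $\psi$ be a positive, continuous, non-increasing function such that $\psi(t)\to0$ and $e^{\epsilon t/2}\psi(t)$ is non-decreasing. Set*

$$
t^i_{k+1}=\inf\Big\{t>t^i_k:\ |w_i(t)|\ge|w_i(t^i_k)|+\frac{\psi(t)}{n\xi_i}\ \text{ or }\ w_i(t)=0\ne w_i(t^i_k)\Big\}, \tag{13}
$$

*with $\inf\emptyset=\infty$. Put $K=\max\{2,\|w(0)\|_1/\psi(0)\}$. Then $\|w(t)\|_1\le K\psi(t)$ for all $t\ge0$, so the system (1) reaches outer-synchronization. Moreover,*

$$
\sum_{i=1}^nN_i(T)\le n+2nK\kappa\Big(1+\log_2\frac{\psi(0)}{\psi(T)}\Big). \tag{14}
$$

**Proof.** We call the two kinds of event in (13) *outward events* and *zero events*. Once the updates at an event time have been made, no neuron satisfies a triggering condition. By continuity, the next event comes strictly later. The solution is therefore defined on a maximal interval $[0,T^*)$, and $T^*$ is finite only if events accumulate there. We prove the estimates on $[0,T^*)$. Theorem 7 then uses them to show that $T^*=\infty$.

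By (13), either $\hat w_i(t)=0$, or $w_i(t)$ has the same sign as $\hat w_i(t)$. In both cases,

$$
\frac d{dt}\xi_i|w_i|\le-d_i\xi_i|\hat w_i|+R_i,\qquad R_i=\xi_i\sum_{j\ne i}|B_{ij}||\hat w_j|. \tag{15}
$$

Since $\sum_iR_i=\sum_jc_j\xi_j|\hat w_j|$, it follows from (4) that

$$
\frac d{dt}\|w\|_1\le-\epsilon\|\hat w\|_1,\qquad \sum_iR_i\le\frac{L-\epsilon}2\|\hat w\|_1. \tag{16}
$$

The rule also ensures that $\|w\|_1\le\|\hat w\|_1+\psi$. Hence $\frac d{dt}\|w\|_1\le-\epsilon\|w\|_1+\epsilon\psi$. Using $\psi(s)\le e^{\epsilon(t-s)/2}\psi(t)$ for $s\le t$, we obtain

$$
\begin{aligned}
\|w(t)\|_1&\le e^{-\epsilon t}\|w(0)\|_1+\epsilon\int_0^te^{-\epsilon(t-s)}\psi(s)\,ds\\
&\le\Big[\frac{\|w(0)\|_1}{\psi(0)}e^{-\epsilon t/2}+2\big(1-e^{-\epsilon t/2}\big)\Big]\psi(t)\le K\psi(t).
\end{aligned}
$$

Together with (16), this gives

$$
\epsilon\int_s^t\|\hat w\|_1\le K\psi(s)\qquad(s\le t). \tag{17}
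$$

To count the events, cut $(0,T]$ at the first times at which $\psi$ equals $\psi(0)/2,\psi(0)/4,\dots$. There are at most $1+\log_2(\psi(0)/\psi(T))$ pieces. On each piece $(s,s']$, we have $\psi\ge\psi(s)/2$.

At most $n$ outward events in $(s,s']$ end an interval that began before $s$. Every other outward event ends an interval $J\subset[s,s']$ of some neuron $i$, over which $\xi_i|w_i|$ increases by at least $\psi(s)/(2n)$. By (15), $\int_JR_i\ge\psi(s)/(2n)$. On the other hand, (16) and (17) give

$$
\sum_i\int_s^{s'}R_i\le\frac{\kappa-1}2K\psi(s).
$$

The intervals of one neuron are disjoint. So the piece contains at most $n+nK(\kappa-1)\le nK\kappa$ outward events.

Finally, a zero event is either the first event of its neuron or directly follows an outward event of that neuron. This proves (14). ∎

**Remark 6.** The envelope $\psi$ may decay arbitrarily slowly, so the bound (14) may grow arbitrarily slowly. For example, $\psi(t)=1/\ln(e+\epsilon t/2)$ gives $O(\ln\ln T)$ samples. The rule assumes exact detection of zeros. The device of charging each event to a loss of $l_1$ mass is familiar from the push algorithm of Andersen, Chung and Lang (2006).

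We call a deterministic rule *non-anticipating* if, for given activations, inputs and initial values, its sampling instants in $[0,t]$ are determined by the coefficients on $[0,t)$. Such a rule may use the present and past states of all neurons. Rule (13) is an example.

**Theorem 6.** *Let $n\ge2$ and $\xi_i=1$. Consider a deterministic non-anticipating rule that has no Zeno behavior on networks satisfying (H1). For any prescribed value of $\|w(0)\|_1>0$, there are such a network and two initial values for which $w(T)\ne0$ and*

$$
\sum_{i=1}^nN_i(T)\ge\Big\lfloor\frac n2\Big\rfloor\Big(\frac1\sigma\ln\frac{\|w(0)\|_1}{\|w(T)\|_1}-1\Big)\qquad\text{for all }T\ge0. \tag{18}
$$

**Proof.** Take $g_i(x)=x$, $G_i=1$ and $I_i=0$. Divide the neurons into $P=\lfloor n/2\rfloor$ mutually decoupled pairs, with initial errors of equal norm. A remaining neuron, if any, is isolated, with $\gamma_i=\epsilon$, $a_{ii}=0$ and zero error.

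We choose the coefficients of a pair at time $0$, and again whenever one of its neurons samples. At such an instant, let $x\ne0$ be the error of the pair and $\hat x$ its updated held error. Choose linear functionals $x^*,\hat x^*$ on $\mathbb R^2$, of dual norm one, with $x^*(x)=\|x\|_1$ and $\hat x^*(\hat x)=\|\hat x\|_1$.

The line $\{\ell:\ell(x)=\theta\|x\|_1\}$ contains $\theta x^*$, which is an interior point of the dual unit ball. It therefore meets the dual unit sphere in two points, and $\theta x^*$ is a convex combination of them. Since $\theta x^*(\hat x)\le\theta\|\hat x\|_1$, one of the two points, say $\ell$, satisfies $\ell(\hat x)\le\theta\|\hat x\|_1$.

Choose $y$ with $\|y\|_1=\ell(y)=1$, and define the matrix $E$ by $Ez=\theta\hat x^*(z)y$. Within the pair, set

$$
\gamma_j=(1-E_{jj})/h,\qquad a_{jj}=0,\qquad a_{ij}=E_{ij}/h\quad(i\ne j).
$$

Since $\|E\|_1\le\theta$, these coefficients satisfy (H1). They give $B=(E-\mathrm{Id})/h$. Until the next sample in the pair, its error $w^{(p)}$ satisfies

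$$
\frac d{dt}\ell(w^{(p)})=\frac{\theta\|\hat x\|_1-\ell(\hat x)}h\ge0 .
$$

Hence $\|w^{(p)}\|_1\ge\ell(w^{(p)})\ge\theta\|x\|_1$ up to that sample, and the construction can continue.

Because the rule is non-anticipating, later choices do not change earlier sampling instants. The instants cannot accumulate at a finite time, since any admissible continuation of the coefficients would then give a network with Zeno behavior. So we obtain a single network on $[0,\infty)$, with piecewise constant coefficients.

If pair $p$ takes $N^{(p)}$ samples in $(0,T]$, then convexity gives

$$
\|w(T)\|_1\ge\frac{\|w(0)\|_1}P\sum_{p=1}^P\theta^{1+N^{(p)}}\ge\|w(0)\|_1\,\theta^{1+\sum_iN_i(T)/P}.
$$

Taking logarithms proves (18). ∎

**Remark 7.** We have $\sigma=\ln(1+2/(\kappa-1))\le2/(\kappa-1)$. Let $n\ge2$, $\kappa\ge2$ and $\|w(0)\|_1\le2\psi(0)$. Then (14) and (18) show that keeping $\|w\|_1\le2\psi$ costs, in the worst case, a total of order $n\kappa\ln(1/\psi(T))$ samples as $T\to\infty$. The upper and lower bounds differ by an absolute constant factor.

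## 5. Exclusion of Zeno behavior

In this section, we bound the inter-event times from below. The steps in Theorem 1(2) and Proposition 1 have length at least $h$. An interval satisfying (7) with equality has length at least $(2-\delta)/L$. It remains to treat the state-dependent rule.

**Theorem 7.** *Under the hypotheses of Theorem 5, the solution exists on $[0,\infty)$, and*
$$
t^i_{k+1}-t^i_k\ge\frac1{e\,n^2KL}\qquad\text{for all }i\text{ and }k\ge1 .
$$

**Proof.** We work on $[0,T^*)$ and first bound the held errors. Let $t\in[t^j_k,t^j_{k+1})$. If $t-t^j_k\le1/\epsilon$, then
$$\xi_j|\hat w_j(t)|\le K\psi(t^j_k)\le\sqrt e\,K\psi(t).$$
Otherwise, $\hat w_j$ is constant on $[t-1/\epsilon,t]$, and (17) gives
$$\xi_j|\hat w_j(t)|\le K\psi(t-1/\epsilon)\le\sqrt e\,K\psi(t).$$
Hence $\|\dot w(t)\|_1\le\sqrt e\,nKL\psi(t)$.

Let $a=t^i_k$ and $b=t^i_{k+1}<T^*$, with $k\ge1$. If $b$ is an outward event, then $\xi_i|w_i(b)-w_i(a)|\ge\psi(b)/n$. If $b$ is a zero event, then $a$ was an outward event. Thus $\xi_i|w_i(a)|\ge\psi(a)/n\ge\psi(b)/n$, and the same inequality holds.

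If $b-a>1/\epsilon$, the claimed bound is immediate. Otherwise $\psi\le\sqrt e\,\psi(b)$ on $[a,b]$, and

$$
\frac{\psi(b)}n\le\int_a^b\|\dot w\|_1\le(b-a)\,e\,nKL\,\psi(b).
$$

This gives the lower bound. Events therefore cannot accumulate, and $T^*=\infty$. ∎

## 6. Numerical example

In this section, we evaluate the bounds for the ring of six neurons $\dot u_j=-2\hat u_j+\hat u_{j+1}$. Here $\epsilon=1$, $L=3$, $h=\theta=1/2$ and $\sigma=\ln2$.

For $\alpha=0$, Theorem 1 has $y_m=2^m$. The table is computed from its formulas. The last column is the lower bound from Remark 3 on the number of samples taken by the rule of Lu, Zheng and Chen, for which $\mathcal M\ge2$.

| $m$ | $b_m$ | $T_m$ | Error factor $\Pi_k$ at $T_m$ | $N(T_m)$ | Earlier rule, $\lfloor2T_m\rfloor$ |
|---|---|---|---|---|---|
| 1 | 6 | 6.7 | 0.158 | 7 | 13 |
| 2 | 9 | 38.5 | 0.0249 | 17 | 76 |
| 3 | 15 | 1536.5 | 0.00340 | 33 | 3072 |
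| 4 | 26 | $4.44\times10^6$ | 0.000675 | 60 | $\approx8.9\times10^6$ |

The earlier rule converges exponentially. By Theorem 4(2), no centralized rule with a sublinear count can do so on this ring.

Since $\theta=\cos(\pi/3)$, the ring is (12) with $\vartheta=\theta$, so the constants are exact for this particular network. For generic initial values, the least value of $\limsup N(T)/\ln T$ compatible with centralized outer-synchronization is $4/\ln2\approx5.77$. On the same ring, the decentralized rule (13) with $\psi(t)=1/\ln(e+t/2)$ takes $O(\ln\ln T)$ samples.

## 7. Conclusions

In this paper, the worst-case number of samples needed for outer-synchronization has been determined for recurrent time-varying networks with bounded, uniformly column diagonally dominant coefficients. For centralized rules and for structure-dependent decentralized rules, the optimal value of $\limsup N_j(T)/\ln T$ at order $\alpha$ is $(1+\sqrt{1+\alpha})^2/\sigma$. A decentralized rule that samples at zeros of the error can make the count grow arbitrarily slowly, without Zeno behavior. Its count is optimal up to an absolute factor among deterministic non-anticipating rules when $n\ge2$ and $\kappa\ge2$. The exact constant in this last case, and the effect of measurement noise and transmission delays, remain open.
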